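# Approximation of Singular Control Games by Bounded Velocity: A Sharp Integrability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Guo and Lee use mean field games (MFGs) with controls of bounded velocity $\theta$ to construct approximate Nash equilibria of $N$-player games with controls of finite variation, for Lipschitz and convex data. This paper determines, on the $L^p$ scale, how rough the costs may be. The states are $d$-dimensional with additive Brownian noise, the drift is bounded and measurable, and the control costs are proportional and positive. The running cost may depend on time and is dominated by a constant plus an $L^p$ envelope. The threshold is $p=d+1$.

(i) For $p\ge d+1$, every MFG solution is an $O(N^{-1/2}+\omega(\theta))$-Nash equilibrium, where $\omega(\theta)\to0$ and $\omega(\theta)=O(\theta^{-1+(d+1)/p})$. The exponent of $\theta$ is sharp in the worst case.

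(ii) For every $\epsilon$ there is a nonnegative, time-dependent cost, lying in every $L^p$ with $p<d+1$, for which no feedback of bounded velocity is an $\epsilon$-Nash equilibrium, whatever $N$ and $\theta$. The obstruction is a Lavrentiev gap between the two kinds of controls.

## I. Introduction

Nash equilibria (NEs) of large stochastic games can rarely be computed. MFGs [16], [20] offer a substitute: one solves a problem for a representative player and lets everybody use the resulting feedback. Singular controls invite a second simplification, which is to bound the velocity of the control by a large number $\theta$.

Cao, Guo and Lee [5] combine the two. Their main theorem states that the solution of the MFG with velocity $\theta$ is an $(\epsilon_N+\epsilon_\theta)$-NE of the $N$-player game with controls of finite variation. Here $\epsilon_N=O(N^{-1/2})$, and $\epsilon_\theta\to0$ with no rate given. They assume scalar states, Lipschitz kernels, a convex and monotone cost, and feedbacks that are nonincreasing in the state.

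How much of this regularity is needed? For bounded controls, the noise makes continuity in the state unnecessary [6]. Moreover, a cost in $L^p([0,T]\times\mathbb R^d)$ is integrable along every state process of bounded velocity once $p>(d+2)/2$. One might expect the approximation to hold in that range. This paper shows that the correct exponent is $d+1$.

*a) Singular controls and rough costs.* Holding a Brownian motion in a box of side $w$ uses control at a rate of order $1/w$. With a fixed budget, a player can do this for a total time of order $w$, and so exploit a region of space-time volume $w^{d+1}$. A player of velocity $\theta$ cannot do so when $w\ll1/\theta$. This suggests the exponent $d+1$.

It does not yet give a counterexample. For a nonnegative cost, a slow player might escape the fine structure by stepping slightly to one side. The construction has to make such an escape expensive at all scales simultaneously.

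*b) Our work.* For $p\ge d+1$ we prove the approximation theorem with no continuity, convexity or monotonicity assumption. The proof replaces a control of finite variation by one of velocity $\theta$ that *equals* it outside a set of times of expected measure $O(1/\theta)$. Krylov's estimate then bounds the cost on that set. The resulting rate is $\theta^{-1+(d+1)/p}$, and an example shows that this is the worst-case order.

For $p<d+1$ we construct a cost that is smooth outside $\Lambda\times\{0\}$, where $\Lambda$ is a Cantor set of times. A singular control holds the state at $0$ at the times in $\Lambda$, at a bounded price. Every control that leaves no atom at $0$ pays at least a prescribed amount, however large. Hence bounded velocity, finite energy and finitely many impulses all fail to approximate the singular problem. In the scalar setting of [5], the threshold is square integrability.

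*c) Other related work.* Singular controls are approximated by regular ones in [15], [21] for control problems, in [9] for MFGs, and in [7] for $N$-player games. Approximate NEs for ergodic singular control games are constructed in [4]. These works assume continuous costs. Measurable data are treated in [6] for bounded controls.

Heinricher and Mizel [14] showed that singular and absolutely continuous stochastic controls can have different values. What is new here, to our knowledge, is the exact exponent at which bounded velocity fails, the sharp rate above it, and the corresponding theorem for games.

Several ideas are borrowed.

- The occupation estimate is Krylov's [11], [12]. He also shows in [12] that $d+1$ is critical for a different question, the solvability of equations with $L^p$ drift.
- Approximation by a Lipschitz function that agrees with the original on a large set is classical [1]. We need a nonanticipative version.
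- Cantor sets produce Lavrentiev gaps for variational integrals in [2].
- Our Cantor set has dimension $1/2$, the critical dimension for sets on which Brownian motion has finite variation [3].
- The entropy argument follows [8], [17], [19].

## II. Problem formulations and main results

Fix $d\ge1$ and positive constants $T,\sigma,\gamma_1,\gamma_2$. We write $|x|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|_p$ for the norm of $L^p([0,T]\times\mathbb R^d)$. Filtrations satisfy the usual conditions.

Let $a:[0,T]\to\mathbb R^d$ be càdlàg and of finite variation, with $a_{0-}=0$. Denote by $a^{l,\pm}$ the positive and negative variations of its $l$th coordinate, including any jump at time $0$, and put
$$V(a)=\sum_{l=1}^d(a_T^{l,+}+a_T^{l,-}),\qquad \Gamma(a)=\sum_{l=1}^d(\gamma_1a_T^{l,+}+\gamma_2a_T^{l,-}).$$
Both functionals are subadditive, and each is bounded by a multiple of the other.

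A *control* is an adapted process $\xi$ with such paths and $\mathbb EV(\xi)<\infty$. It has *velocity* $\theta$ if $\xi_t=\int_0^t\alpha_s\,ds$ with $|\alpha_s|\le\theta$. In that case $\Gamma(\xi)=\int_0^T\gamma(\alpha_t)\,dt$, where $\gamma(\alpha)=\sum_l(\gamma_1\alpha_l^++\gamma_2\alpha_l^-)$. A *feedback of velocity* $\theta$ is a Borel map $\varphi:[0,T]\times\mathbb R^d\to[-\theta,\theta]^d$.

### A. Problems of $N$-player stochastic games

*a) $N$-player games.* The initial states $x^i_{0-}$ are i.i.d. with law $\mu_0$, and $W^1,\dots,W^N$ are independent $d$-dimensional Brownian motions. Player $i$ has the state
$$dx^i_t=\frac1{N-1}\sum_{j\ne i}b_0(t,x^i_t,x^j_t)\,dt+\sigma\,dW^i_t+d\xi^i_t$$
and minimizes
$$J^{i,N}=\mathbb E\Big[\int_0^T\frac1{N-1}\sum_{j\ne i}f_0(t,x^i_t,x^j_t)\,dt+\Gamma(\xi^i)\Big].\tag{N-FV}$$
The same game restricted to controls of velocity $\theta$ is called (N-BD).

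Let $J^{1,N}(\varphi)$ be the cost when every player uses $d\xi^j_t=\varphi(t,x^j_t)dt$. This system has a unique strong solution [23].

**Definition 1 (Nash gap).** A *deviation* from $\varphi$ is a solution of the state equations, on any filtered space on which $(W^1,\dots,W^N)$ is a Brownian motion, in which players $2,\dots,N$ use $\varphi$ and $\xi^1$ is an arbitrary control. Put
$$\Delta_N(\varphi)=J^{1,N}(\varphi)-\inf_{\text{deviations}}J^{1,N}.$$
We call $\varphi$ an *$\epsilon$-NE* of (N-FV) if $\Delta_N(\varphi)\le\epsilon$.

A deviating player may thus observe everybody, randomize, and use the past.

*b) MFG with controls of bounded velocity.* Given a measurable flow of probability measures $\{\mu_t\}$, let
$$b(t,x)=\int b_0(t,x,y)\,\mu_t(dy),\qquad f(t,x)=\int f_0(t,x,y)\,\mu_t(dy).$$
We set $f=0$ on the null set where its integral does not converge absolutely. Consider
$$J(\xi)=\mathbb E\Big[\int_0^Tf(t,x_t)\,dt+\Gamma(\xi)\Big],\qquad dx_t=b(t,x_t)\,dt+\sigma\,dW_t+d\xi_t,\quad x_{0-}\sim\mu_0.$$
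Let $v$ be the infimum of $J$ over all weak solutions of this equation. Let $v_\theta$ be the infimum over those whose control has velocity $\theta$.

**Definition 2.** A *solution of* (MFG-BD) is a flow $\{\mu_t\}$ together with a feedback $\varphi$ of velocity $\theta$, such that $\varphi$ attains $v_\theta$ and the resulting state has law $\mu_t$ at every time $t$.

### B. Main results

*1) Technical assumptions.* Let $K\ge1$ be a constant.

- **(A1)** The law $\mu_0$ has a finite first moment, and $b_0$ is Borel with $|b_0|\le K$.
- **(A2)$_p$** The kernel $f_0$ is Borel, and for some finite Borel function $F\ge0$ with $\|F\|_p<\infty$,
$$|f_0(t,x,y)|\le K+F(t,x)+F(t,x-y).$$

Write $F_R=F\mathbf 1_{\{F>R\}}$, and define
$$\omega(\theta)=\inf_{R\ge1}\Big\{\frac R\theta+\|F_R\|_{d+1}\Big\},\qquad \beta=1-\frac{d+1}p.$$

**Main Theorem.**

a) *Assume (A1) and (A2)$_p$ with $d+1\le p<\infty$. For all $N\ge2$ and $\theta\ge C$, every solution of (MFG-BD) satisfies*
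$$\Delta_N(\varphi)\le C\big(N^{-1/2}+\omega(\theta)\big).$$
*Here $\omega(\theta)\to0$ as $\theta\to\infty$, $\omega(\theta)\le C\theta^{-\beta}$, and $\omega(\theta)=1/\theta$ if $F=0$. The constant $C$ depends only on $d,p,T,\sigma,\gamma_1,\gamma_2,K,\|F\|_p$ and the first moment of $\mu_0$.*

*In the next two parts, $T=\sigma=\gamma_1=\gamma_2=1$ and $\mu_0=\delta_0$.*

b) *Given $\epsilon>0$ and $K\ge1$, there is a compactly supported function $g(t,x)\ge0$, lying in $L^p$ for every $1\le p<d+1$, with the following property. If $b_0$ and $f_0-g$ are any Borel kernels bounded by $K$, then*
$$\Delta_N(\varphi)>\epsilon$$
*for every $N\ge2$, every $\theta$, and every feedback $\varphi$ of velocity $\theta$.*

c) *Let $b_0=0$ and $d+1\le p<\infty$. There are $\kappa,\theta_0>0$, depending only on $d$ and $p$, such that for each $\theta\ge\theta_0$ some cost $f_0(t,x)$ satisfies (A2)$_p$ with $K=6d$ and $\|F\|_p\le1$, and has*
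$$\Delta_N(\varphi)\ge\kappa\,\theta^{-\beta}$$
*for every $N\ge2$ and every feedback $\varphi$ of velocity $\theta$.*

At $p=d+1$, therefore, the error vanishes for each fixed kernel, but not uniformly over $\|F\|_{d+1}\le1$.

**Remark 1.** Existence for (MFG-BD) is not studied here in general; see [6] for bounded kernels. In b) with $b_0=0$ and $f_0=g$, and in c), a solution is simply an optimal feedback, and one exists. Indeed, these costs are lower semicontinuous and bounded below, and the laws of $(W,\xi)$ with velocity $\theta$ form a compact set. So an optimal control exists. Replacing $\alpha_t$ by $\mathbb E[\alpha_t|x_t]$ preserves the marginals [10] and does not increase the cost. The resulting feedback is an exact NE of (N-BD). The failure in b) thus comes entirely from the passage to finite variation.

**Remark 2.** Our assumptions concern local regularity. They do not contain those of [5], whose convex costs grow at infinity. The examples depend explicitly on time, and we do not determine the threshold for kernels independent of time. We also make no claim that the term $N^{-1/2}$ is optimal.

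## III. Derivation of the Main Theorem

We first compare the two control problems. Next we compare the $N$-player system with independent copies of the MFG state, uniformly in $\theta$. The Main Theorem follows from these two comparisons.

Except in Theorems 2 and 3 and the proofs of b) and c), we assume (A1) and (A2)$_{d+1}$. The letter $C$ denotes constants that depend only on the data listed in a).

### A. Control problems

*1) Approximation by bounded velocity.*

**Lemma 1.** *For every control $a$ and $\lambda>0$ there is a control $a^\lambda$ of velocity $\lambda$ such that, pathwise,*
$$V(a^\lambda)\le V(a),\qquad\Gamma(a^\lambda)\le\Gamma(a),\qquad \operatorname{Leb}\{t:a^\lambda_t\ne a_t\}\le V(a)/\lambda.$$

*Proof.* It suffices to treat one coordinate. For $\varepsilon>0$ solve
$$\dot y^\varepsilon_t=q_t\,(a_t-y^\varepsilon_t),\qquad q_t=\frac{\lambda}{\max\{\varepsilon,|a_t-y^\varepsilon_t|\}},\qquad y^\varepsilon_0=0.$$
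The right side is Lipschitz in $y^\varepsilon$ and bounded by $\lambda$. Hence $y^\varepsilon$ is adapted and has velocity $\lambda$.

If $y^\varepsilon_t-y^\delta_t>\varepsilon+\delta$, then $\dot y^\varepsilon_t=-\lambda$ or $\dot y^\delta_t=\lambda$, so the difference cannot increase. By symmetry, $|y^\varepsilon-y^\delta|\le\varepsilon+\delta$. Thus $y^\varepsilon$ converges uniformly to a control $a^\lambda$ of velocity $\lambda$.

Variation of constants gives
$$y^\varepsilon_t=\int_{[0,t]}\Big(1-e^{-\int_s^tq_r\,dr}\Big)\,(da^+_s-da^-_s).$$
The integrals against $da^\pm$ are nondecreasing in $t$ and at most $a_T^\pm$. So the positive and negative variations of $y^\varepsilon$ are at most $a_T^+$ and $a_T^-$. These bounds pass to the limit and prove the first two claims.

If $a_t\ne a^\lambda_t$, right continuity keeps $a-a^\lambda$ away from $0$ on some interval $[t,t+\eta]$. There $y^\varepsilon$ has constant slope $\pm\lambda$ for small $\varepsilon$, and so does $a^\lambda$. Therefore $\lambda\operatorname{Leb}\{a^\lambda\ne a\}\le V(a^\lambda)$. ∎

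**Lemma 2.** *On a space with filtration $(\mathcal G_t)$, let $x=x_{0-}+\sigma B+a$, where $B$ is a Brownian motion, $a$ is a control, and $x_{0-}$ is $\mathcal G_0$-measurable. Let $u(t,x)\ge0$ be a random function, measurable for $\mathcal G_0\otimes\mathrm{Borel}$. Then*
$$\mathbb E\int_0^Tu(t,x_t)\,dt\le C\,(1+\mathbb EV(a))^{\frac d{d+1}}\big(\mathbb E\|u\|_{d+1}^{d+1}\big)^{\frac1{d+1}}.$$

*Proof.* Suppose first that $a$ is continuous and that $u$ and $x_{0-}$ are deterministic. For $d\ge2$, Krylov's estimate [12, Lemma 4.1] bounds the left side by
$$C(d,\sigma)\,\big(T+(\mathbb EV(a))^2\big)^{\frac{d}{2d+2}}\,\|u\|_{d+1},$$
as required.

For $d=1$ there is a short direct proof. Let $m_t$ be the law of $x_t$, and let $x'$ be an independent copy of $x$. Take an even mollifier $\rho$, and let $\psi$ be even with $\psi(0)=0$ and $\psi''=\rho*\rho$. Then $|\psi'|\le\frac12$, and Itô's formula gives
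$$\sigma^2\int_0^T\|\rho*m_t\|_{L^2(\mathbb R)}^2\,dt=\sigma^2\,\mathbb E\int_0^T\psi''(x_t-x'_t)\,dt\le\sigma\sqrt T+2\,\mathbb EV(a).$$
Letting $\rho\to\delta_0$ shows that $m_t(dx)\,dt$ has a square integrable density satisfying the same bound. The Cauchy–Schwarz inequality gives the claim.

For random $u$ and $x_{0-}$, apply this under the conditional law of $(B,a)$ given $\mathcal G_0$, and use Hölder's inequality.

Finally, let $a$ be any control and put $x^\lambda=x_{0-}+\sigma B+a^\lambda$. By Lemma 1,
$$\mathbb E\int_0^T(u\wedge R)(t,x_t)\,dt\le\mathbb E\int_0^Tu(t,x^\lambda_t)\,dt+\frac R\lambda\,\mathbb EV(a).$$
Let $\lambda\to\infty$ and then $R\to\infty$. ∎

**Theorem 1.** *For every flow $\{\mu_t\}$ and every $\theta\ge4K$,*
$$-C\le v\le v_\theta\le C,\qquad v_\theta-v\le C\,\omega(\theta).$$

*Proof.* By Minkowski's inequality, for every $R\ge0$,
$$|f|\le K+2R+\tilde F_R\quad\text{for some }\tilde F_R\ge0\text{ with }\|\tilde F_R\|_{d+1}\le2\|F_R\|_{d+1}.\tag{1}$$
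Take $R=0$ and apply Lemma 2 with $a=\xi+\int b\,dt$. Every control satisfies
$$\mathbb E\int_0^T|f(t,x_t)|\,dt\le C\,(1+\mathbb EV(\xi))^{\frac d{d+1}}.\tag{2}$$
Since the exponent is less than one, $J(\xi)\ge C^{-1}\mathbb EV(\xi)-C$. Also $J(0)\le C$. This proves the first claim, and shows that $\mathbb EV(\xi)\le C$ whenever $J(\xi)\le v+1$.

Take such a control $\xi$, with state $x$. Put $\lambda=\theta-2K\ge\theta/2$ and
$$\hat x=x-\xi+\xi^\lambda,\qquad\hat\xi_t=\xi^\lambda_t+\int_0^t\big(b(s,x_s)-b(s,\hat x_s)\big)\,ds.$$
Then $\hat\xi$ has velocity $\theta$, and $\hat x$ solves the state equation with control $\hat\xi$.

Let $Z=\{t:\hat x_t\ne x_t\}$. Lemma 1 gives $\mathbb E\operatorname{Leb}(Z)\le C/\theta$ and $\Gamma(\hat\xi)\le\Gamma(\xi)+C\operatorname{Leb}(Z)$. The two running costs agree outside $Z$. By (1) and Lemma 2, for $R\ge1$,
$$\begin{aligned}J(\hat\xi)-J(\xi)&\le CR\,\mathbb E\operatorname{Leb}(Z)+\mathbb E\int_0^T\big(\tilde F_R(t,x_t)+\tilde F_R(t,\hat x_t)\big)\,dt\\&\le C\big(R/\theta+\|F_R\|_{d+1}\big).\end{aligned}$$
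Take the infimum over $\xi$ and $R$. ∎

*2) A Lavrentiev gap below $d+1$.* In the rest of this subsection $T=\sigma=\gamma_1=\gamma_2=1$, $b=0$ and $x_{0-}=0$. Thus $x=W+\xi$ and $\Gamma=V$.

For $k\ge0$ put
$$r_k=2^{-k}(k+1)^{-2},\qquad\ell_k=r_k^2.$$
We build a binary tree of closed intervals. The root $[0,1]$ has generation $0$. An interval $I$ of generation $k=k(I)$ has length $\ell_k$. Its two children lie at its two ends and have length $\ell_{k+1}\le\ell_k/4$.

The open interval between the children is the *gap* $G_I$. The closed middle quarter $G_I'$ of $I$ is the *window*, and it lies inside $G_I$. Let $\Lambda$ be the resulting Cantor set, which has Lebesgue measure zero. Let $\nu$ be the nonatomic probability measure on $\Lambda$ with $\nu(I)=2^{-k(I)}$. We will use
$$\sum_Ir_{k(I)}=\sum_{k\ge0}(k+1)^{-2}<2.\tag{3}$$

Fix $M\ge4$ and put $A_k=4M2^{-k}/\ell_k$. For $I$ of generation $k$, choose a smooth function $g_I$ with values in $[0,A_k]$ such that

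- $g_I=A_k$ on $G_I'\times\{2r_k\le|x|\le M2^{-k}\}$;
- $g_I$ has compact support in $G_I\times\{r_k<|x|<2M2^{-k}\}$.

Define $g=\sum_Ig_I$. Note that $A_k\operatorname{Leb}(G_I')=M2^{-k}$.

**Theorem 2.**

(i) *The function $g$ is nonnegative, compactly supported, and smooth outside $\Lambda\times\{0\}$. It lies in $L^p$ for all $1\le p<d+1$.*

(ii) *There is a control $\xi^*$ with $\mathbb EV(\xi^*)\le4d$ and $\int_0^1g(t,W_t+\xi^*_t)\,dt=0$ a.s.*

(iii) *Every control satisfies*
$$\mathbb E\Big[\int_0^1g(t,x_t)\,dt+V(\xi)\Big]\ge M\int P(x_t\ne0)\,\nu(dt)-8(d+1).$$

*Consequently, for the running cost $g$, we have $v\le4d$ and $v_\theta\ge M-8(d+1)$ for every $\theta$.*

*Proof.* (i) The gaps are disjoint, and the sum defining $g$ is locally finite outside $\Lambda\times\{0\}$. Since $A_k=4M2^k(k+1)^4$,
$$\|g\|_p^p\le\sum_k2^k\ell_k\,(4M2^{-k})^dA_k^p=(4M)^{d+p}\sum_k2^{k(p-d-1)}(k+1)^{4p-4}<\infty.$$

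(ii) Let $G_I=(s,s')$ have generation $k$. Define a càdlàg process $y^I$ that vanishes outside $G_I$ as follows. Each coordinate starts from $0$ at time $s$ and follows the increments of the same coordinate of $W$. It is reset to $0$ whenever it reaches $\pm r_k$, and also at time $s'$.

If a coordinate $y$ has been reset $n_t$ times by time $t<s'$, then $y_t^2+r_k^2n_t-(t-s)$ is a martingale. The expected number of resets before $s'$ is therefore at most $\ell_k/r_k^2=1$. Hence the pure jump process
$$\xi^I=y^I-\int_0^\cdot\mathbf 1_{G_I}\,dW$$
satisfies $\mathbb EV(\xi^I)\le2dr_k$.

By (3), $\xi^*=\sum_I\xi^I$ is a control with $\mathbb EV(\xi^*)\le4d$. Since $\Lambda$ is Lebesgue null, $W_t+\xi^*_t=\sum_Iy^I_t$ a.s. for each $t$. On a gap of generation $k$ this state has norm at most $r_k$, so $g$ vanishes along it.

(iii) We argue path by path. Call $I$ *threaded* if $|x_t|<2r_{k(I)}$ for some $t\in G_I'$, and in that case fix one such time $t_I$. Let $\mathcal S$ be the family of intervals that are not threaded but whose ancestors are all threaded. The members of $\mathcal S$ are disjoint.

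Suppose that $t\in\Lambda$ belongs to no member of $\mathcal S$. Then every interval of the tree containing $t$ is threaded. Along these intervals $t_I\to t$ and $x_{t_I}\to0$. So $x_t=0$, unless $t$ is one of the countably many jump times. As $\nu$ has no atoms,
$$\sum_{I\in\mathcal S}2^{-k(I)}\ge\nu\{t:x_t\ne0\}.\tag{4}$$

Let $I\in\mathcal S$ have generation $k$. There are two cases.

*Case 1: $|x_t|\le M2^{-k}$ throughout $G_I'$.* Since $I$ is not threaded, $g(t,x_t)=A_k$ throughout the window. Hence $\int_{G_I'}g(t,x_t)\,dt=M2^{-k}$.

*Case 2: $|x_{s_I}|>M2^{-k}$ for some $s_I\in G_I'$.* Write $\operatorname{osc}_IW=\sup_{s,t\in I}|W_t-W_s|$. If $I$ is the root, then $\mathcal S=\{I\}$ and $V(\xi)\ge M-\operatorname{osc}_IW$. Otherwise the parent $\hat I$ is threaded, and
$$|\xi_{s_I}-\xi_{t_{\hat I}}|\ge M2^{-k}-2r_{k-1}-\operatorname{osc}_{\hat I}W.\tag{5}$$

The time intervals with endpoints $s_I$ and $t_{\hat I}$ have disjoint interiors. To see this, note that each lies in $I\cup G_{\hat I}$. A member of $\mathcal S$ could meet $G_{\hat I}$ only by being $\hat I$ or one of its ancestors, and these are all threaded. Distinct gaps are disjoint. Finally, two children of the same parent use opposite sides of $t_{\hat I}$.

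The left sides of (5) therefore sum to at most $V(\xi)$. Each interval is the parent of at most two members of $\mathcal S$. Adding the two cases and using (4),
$$\int_0^1g(t,x_t)\,dt+V(\xi)\ge M\,\nu\{t:x_t\ne0\}-2\sum_I\big(2r_{k(I)}+\operatorname{osc}_IW\big),$$
where the last sum runs over the whole tree. Now take expectations, and use $\mathbb E\operatorname{osc}_IW\le2d\,r_{k(I)}$ together with (3). This proves (iii).

If $\xi$ has bounded velocity, Girsanov's theorem shows that $x_t$ has a density for every $t>0$. This gives the last assertion. ∎

**Remark 3.** The values $v_\theta$ are finite. Indeed, $g\in L^p$ for some $p>(d+2)/2$, and the heat kernel lies in the dual space.

The lower bound $M-8(d+1)$ also holds for two other classes of controls.

- Controls $\xi=\int\alpha\,dt$ with $\int_0^1|\alpha_t|^2dt<\infty$ a.s. Localization and Girsanov's theorem again give $P(x_t=0)=0$ for $t>0$.
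- Piecewise constant controls with finitely many jumps. Between successive jump times the state moves as a Brownian motion. So $P(x_t=0)>0$ only if $t$ is an atom of the law of some jump time, and there are countably many such $t$.

*3) Sharpness of the rate.*

**Theorem 3.** *Let $d+1\le p<\infty$. For every $\theta\ge\theta_0(d,p)$ there is a bounded, lower semicontinuous running cost $f$ such that $|f|\le6d+F$ with $\|F\|_p\le1$, and $v_\theta-v\ge\kappa(d,p)\,\theta^{-\beta}$.*

*Proof.* We make it worthwhile to move up at once in every coordinate, and then place a reward along a route that only a faster player can follow. Put $\lambda=2\theta\ge4$ and
$$h(x)=\sum_{l=1}^dh_1(x_l),\qquad h_1(u)=-2\min\{\max\{u,-1\},3\},$$
$$U=\Big\{(t,x):\ \tfrac1{2\lambda}\le t\le\tfrac1\lambda,\ \ \lambda t\le x_l\le\lambda t+\tfrac1\lambda\ \text{ for all }l\Big\}.$$
Let $F=\lambda^{(d+1)/p}\mathbf 1_U$ and $f=h-F$. The set $U$ is closed and has volume $\lambda^{-d-1}/2$, so $f$ has the stated bounds and is lower semicontinuous.

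Let $\xi$ have velocity $\theta$. We improve it in three steps. Write $J_h$ for the cost with $h$ in place of $f$.

*Step 1: $\xi$ collects almost no reward.* If $(t,x_t)\in U$, then the first coordinate of $W_t$ is at least $\lambda t/2$. This has probability at most $e^{-\lambda^2t/8}\le e^{-\lambda/16}$. Hence
$$J(\xi)\ge J_h(\xi)-\lambda^{-\beta}e^{-\lambda/16}.$$

*Step 2: an initial jump does no harm.* Let $\hat\xi_t=\xi_t\vee2$ coordinatewise, for $t\ge0$. We show that $J_h(\hat\xi)\le J_h(\xi)$.

Work in one coordinate, and put $D_t=(2-\max_{s\le t}\xi_s)^+$. On $(0,1]$, the variation of $\xi$ is the sum of those of $\xi\vee2$ and $\xi\wedge2$. The latter is at least $2-D_1$. Counting the initial jump of $\hat\xi$, we get
$$V(\hat\xi)\le V(\xi)+D_1.$$

Let $\tau$ be the exit time of $W$ from $(-1,1)$, capped at $1$. Since $h_1$ is nonincreasing, passing to $\hat\xi$ never raises the running cost. Before $\tau$ it lowers that cost at a rate of at least
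$$h_1(W_t+2-D_t)-h_1(W_t+2)=2D_t.$$
The process $\psi_t=W_t^2+t$ satisfies $\psi_\tau\ge1$, and $D$ is continuous and nonincreasing. Integration by parts gives
$$\mathbb ED_1\le\mathbb E[D_\tau\psi_\tau]\le\mathbb E\int_0^\tau D_t\,d\psi_t=2\,\mathbb E\int_0^\tau D_t\,dt.$$
So the saving covers the extra variation.

*Step 3: replace the jump by a fast run through $U$.* In each coordinate put $\eta_t=\max_{s\le t}(\lambda s-W_s)$. Let $\xi'=\eta\wedge2$ on $[0,1/\lambda)$ and $\xi'=\hat\xi$ afterwards. On $[0,1/\lambda]$ we have $\hat\xi=2$, and $\xi'$ increases from $0$ to $2$. Thus $V(\xi')=V(\hat\xi)$ and
$$J_h(\xi')\le J_h(\hat\xi)+8d/\lambda.$$

Fix $t<1/\lambda$. In each coordinate,
$$P(\eta_t>2)\le P\Big(\max_{s\le t}(-W_s)>1\Big)\le e^{-\lambda/2}\le e^{-2}.$$
Moreover,
$$W_t+\eta_t-\lambda t=\max_{s\le t}\big(W_t-W_s-\lambda(t-s)\big)\ge0.$$
By time reversal, this variable is stochastically dominated by the all-time maximum of a Brownian motion with drift $-\lambda$. That maximum is exponential with parameter $2\lambda$, and exceeds $1/\lambda$ with probability $e^{-2}$.

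The coordinates are independent and $1-2e^{-2}>\frac12$. So $(t,W_t+\xi'_t)\in U$ with probability at least $2^{-d}$ for every $t\in[\frac1{2\lambda},\frac1\lambda)$. It follows that
$$J(\xi')\le J_h(\xi')-2^{-d-1}\lambda^{-\beta}.$$

Together, the three steps give
$$J(\xi)-v\ge J(\xi)-J(\xi')\ge\lambda^{-\beta}\big(2^{-d-1}-e^{-\lambda/16}\big)-8d/\lambda.$$
Since $\beta<1$, the claim follows for large $\theta$. ∎

### B. Game (MFG-BD)

Fix a solution $(\{\mu_t\},\varphi)$ of (MFG-BD) with $\theta\ge4K$, and let $x$ be its state process. For a path $z$ put
$$\Phi(z)=\int_0^T\big(f+\gamma(\varphi)\big)(t,z_t)\,dt,\qquad\Psi(z)=\int_0^T\big(|f|+\gamma(\varphi)\big)(t,z_t)\,dt.$$
Then $|\Phi|\le\Psi$ and $\mathbb E\Phi(x)=v_\theta$. Although $\varphi$ may be as large as $\theta$, optimality gives bounds that do not depend on $\theta$.

**Proposition 1.** $\mathbb Ee^{\Psi(x)/C}\le2$.

*Proof.* Fix $t$ and an event $E\in\mathcal F_t$ of positive probability. On $E$, switch the control off after time $t$. The new state $x'$ exists on the same space by [23]. Optimality of $\varphi$ gives
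$$\mathbb E\Big[\int_t^T\big(f+\gamma(\varphi)\big)(s,x_s)\,ds\,\Big|\,E\Big]\le\mathbb E\Big[\int_t^Tf(s,x'_s)\,ds\,\Big|\,E\Big].$$
Estimate (2) holds on $[t,T]$ under $P(\cdot|E)$, for both $x$ and $x'$. The right side is therefore at most $C$. As in Theorem 1, this bounds first the conditional expected variation of the control, and then the conditional expectation of $\int_t^T|f(s,x_s)|\,ds$. Since $E$ is arbitrary,
$$\mathbb E\Big[\int_t^T\big(|f|+\gamma(\varphi)\big)(s,x_s)\,ds\,\Big|\,\mathcal F_t\Big]\le C.$$
Write $\Psi(x)^m$ as $m!$ times an integral over ordered times, and condition successively (Khasminskii's argument). This gives $\mathbb E\Psi(x)^m\le m!\,C^m$, and the claim follows. ∎

Now fix any deviation from $\varphi$, defined on $(\Omega,\mathcal F_T,(\mathcal F_t),P)$, and put $n=N-1$. Let $H(\cdot|\cdot)$ denote relative entropy. We use the entropy inequality
$$\mathbb E_{P'}Y\le H(P'|Q')+\log\mathbb E_{Q'}e^Y.\tag{6}$$

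**Proposition 2.** *There is a probability measure $Q$ equivalent to $P$ with the following properties.*

(i) *Under $Q$, the paths $x^2,\dots,x^N$ are independent copies of $x$, and $H(P|Q)\le C$.*

(ii) *If $Y\ge0$ and $\mathbb E_Qe^{Y^2}\le2$, then $\mathbb E_PY^m\le C_m$ for every $m\ge1$.*

(iii) *There is a filtration $(\mathcal G_t)$, containing $(\mathcal F_t)$, such that the entire paths $x^2,\dots,x^N$ are $\mathcal G_0$-measurable and*
$$x^1=x^1_{0-}+\sigma B+a,\qquad\mathbb E_PV(a)\le\mathbb E_PV(\xi^1)+C.$$
*Here $B$ is a Brownian motion and $a$ is a control, both relative to $(P,(\mathcal G_t))$.*

*Proof.* For $j\ge2$ put
$$\delta^j_t=\frac1n\sum_{i\ne j}\big(b_0(t,x^j_t,x^i_t)-b(t,x^j_t)\big),$$
and let
$$S_t=\sum_{j\ge2}\delta^j_t\cdot\delta^j_t,\qquad L_t=\frac1\sigma\sum_{j\ge2}\int_0^t\delta^j_s\cdot dW^j_s.$$
Define $dQ/dP=\exp(-L_T-\frac12\langle L\rangle_T)$. Under $Q$, the processes $W^1$ and $\tilde W^j=W^j+\sigma^{-1}\int\delta^j\,dt$, $j\ge2$, are independent Brownian motions. The initial law is unchanged, and
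$$dx^j_t=(b+\varphi)(t,x^j_t)\,dt+\sigma\,d\tilde W^j_t.$$
By [23], $x^j$ is a function of $(x^j_0,\tilde W^j)$. This proves the first statement of (i).

In $\delta^j_t$, the summand $i=1$ is bounded by $2K$. Under $Q$ and given $x^j_t$, the other summands are independent, centered and bounded by $2K$. Hoeffding's inequality gives $\mathbb E_Q\exp(n\,\delta^j_t\cdot\delta^j_t/C)\le2$. By Jensen's inequality over $j$,
$$\mathbb E_Qe^{S_t/C}\le2.\tag{7}$$

Let $P'$ have a bounded density with respect to $P$. Let $e(t)$ be the entropy of $P'$ relative to $Q$ on $\mathcal F_t$. It is finite and nondecreasing in $t$. On $\mathcal F_t$ we have $\log(dP/dQ)=L_t+\frac12\langle L\rangle_t$, so
$$e(t)\le H(P'|P)+\mathbb E_{P'}\big[L_t-\tfrac12\langle L\rangle_t\big]+\sigma^{-2}\int_0^t\mathbb E_{P'}S_s\,ds.$$
By (6) with $Q'=P$, the middle term is at most $H(P'|P)$. By (6) on $\mathcal F_s$ and (7), $\mathbb E_{P'}S_s\le C(1+e(s))$. Gronwall's inequality yields
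$$H(P'|Q)\le C\big(1+H(P'|P)\big).\tag{8}$$
Taking $P'=P$ completes (i).

For (ii), take $P'=P(\cdot|Y>r)$, when this event has positive probability. By (6) and (8),
$$r^2\le\mathbb E_{P'}Y^2\le C+C\log\frac1{P(Y>r)}.$$
Thus $Y$ has Gaussian tails under $P$.

For (iii), let $(\mathcal G_t)$ be the usual augmentation of $\mathcal F_t\vee\sigma(\tilde W^j_s:j\ge2,\ s\le T)$. The increments of $W^1$ and of the $\tilde W^j$ after time $t$ are, under $Q$, independent of each other and of $\mathcal F_t$. So $W^1$ is a $(Q,(\mathcal G_t))$-Brownian motion.

By the Girsanov–Meyer theorem, $W^1=B+\int\zeta\,dt$, where $\zeta$ is predictable and $B$ is a $(P,(\mathcal G_t))$-Brownian motion. Put $\zeta^m=\zeta\mathbf 1_{\{|\zeta|\le m\}}$ and apply (6) to
$$Y=\int_0^T\zeta^m\cdot dW^1-\frac12\int_0^T\zeta^m\cdot\zeta^m\,dt.$$
Since $\mathbb E_Qe^Y=1$, we obtain $\frac12\mathbb E_P\int_0^T\zeta^m\cdot\zeta^m\,dt\le H(P|Q)\le C$. Letting $m\to\infty$ gives $\mathbb E_P\int_0^T|\zeta|\,dt\le C$. Take for $a$ the sum of $\xi^1$, the integrated drift of player 1, and $\sigma\int\zeta\,dt$. ∎

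Expectations without a subscript are again under $P$. Player 1 faces the random coefficients
$$b^N(t,x)=\frac1n\sum_{j\ge2}b_0(t,x,x^j_t),\qquad f^N(t,x)=\frac1n\sum_{j\ge2}f_0(t,x,x^j_t).$$

**Proposition 3.** *Every deviation satisfies*
$$\mathbb E\int_0^T|f^N(t,x^1_t)|\,dt\le C\,(1+\mathbb EV(\xi^1))^{\frac d{d+1}},\tag{9}$$
$$\mathbb E\int_0^T\big(|f^N-f|+|b^N-b|\big)(t,x^1_t)\,dt\le\frac C{\sqrt N}\,(1+\mathbb EV(\xi^1)).\tag{10}$$

*Proof.* By Proposition 2(iii), Lemma 2 applies to $x^1$ and to random functions built from the other players' paths. For (9), take
$$u(t,x)=F(t,x)+\frac1n\sum_{j\ge2}F(t,x-x^j_t),$$
which satisfies $\|u\|_{d+1}\le2\|F\|_{d+1}$.

For (10), split $f_0$ into its truncation at $\pm K$ and a remainder bounded by $F(t,x)+F(t,x-y)$. Let $u_0$ be one of these two kernels or a coordinate of $b_0$, and put
$$D(t,x)=\frac1n\sum_{j\ge2}u_0(t,x,x^j_t)-\int u_0(t,x,y)\,\mu_t(dy).$$

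*Bounded kernels.* Hoeffding's inequality under $Q$ and Proposition 2(ii) give $\mathbb E|D(t,x)|^{2d+2}\le Cn^{-d-1}$ for every $(t,x)$. The weight $(1+|x|)^{-1}$ lies in $L^{d+1}(\mathbb R^d)$. Lemma 2 with $u=D^2/(1+|x|)$ therefore yields
$$\mathbb E\int_0^T\frac{D(t,x^1_t)^2}{1+|x^1_t|}\,dt\le\frac Cn\,(1+\mathbb EV(\xi^1)).$$
Also $\mathbb E\int_0^T(1+|x^1_t|)\,dt\le C(1+\mathbb EV(\xi^1))$. The Cauchy–Schwarz inequality gives the required bound.

*The remainder.* Let $\rho(t)=\|F(t,\cdot)\|_{L^{d+1}(\mathbb R^d)}$. Under $Q$, the function $D(t,\cdot)$ is an average of $n$ independent centered elements of $L^{d+1}(\mathbb R^d)$, each of norm at most $4\rho(t)$. Pinelis' form of Hoeffding's inequality [22, Proposition 2.1 and Theorem 3.5] gives, when $0<\rho(t)<\infty$,
$$Q\big(\|D(t,\cdot)\|_{L^{d+1}(\mathbb R^d)}>r\big)\le2\exp\Big(-\frac{nr^2}{32\,d\,\rho(t)^2}\Big).$$
Apply Proposition 2(ii) and integrate in $t$ to obtain
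$$\mathbb E\|D\|_{d+1}^{d+1}\le Cn^{-(d+1)/2}\|F\|_{d+1}^{d+1}.$$
Lemma 2 with $u=|D|$ completes the proof. ∎

### C. Proof of Main Theorem

*Proof of Main Theorem a).* For $R\ge1$,
$$\|F_R\|_{d+1}\le R^{1-p/(d+1)}\|F\|_p^{p/(d+1)}.$$
Replacing $K$ by $K+2$ and $F$ by $F_1$ thus reduces us to (A2)$_{d+1}$, without changing $\omega$. Dominated convergence gives $\omega(\theta)\to0$, and the choice $R=\theta^{(d+1)/p}$ gives $\omega(\theta)\le C\theta^{-\beta}$.

We first bound the cost of a deviation from below. The process $x^1$ solves the mean field state equation with the control
$$\tilde\xi_t=\xi^1_t+\int_0^t(b^N-b)(s,x^1_s)\,ds.$$
Hence $J(\tilde\xi)\ge v$, and (10) gives
$$J^{1,N}\ge v-CN^{-1/2}(1+\mathbb EV(\xi^1)).$$
By (9), $J^{1,N}\ge C^{-1}\mathbb EV(\xi^1)-C$. So either $J^{1,N}>v$, or $\mathbb EV(\xi^1)\le C$. In both cases,
$$J^{1,N}\ge v-CN^{-1/2}.\tag{11}$$

Next suppose that player 1 also uses $\varphi$. Then $(x^1,\dots,x^N)$ is exchangeable under $P$. Let $\Theta$ be $\Phi$ or $\Psi$, and let $\bar\Theta=\mathbb E\Theta(x)$ be its mean for the MFG state. By Proposition 1,
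$$\log\mathbb Ee^{s(\Theta(x)-\bar\Theta)}\le Cs^2\qquad\text{for }0\le s\le1/C.$$
Apply (6) to $Y=s\sum_{j\ge2}(\Theta(x^j)-\bar\Theta)$. Exchangeability and Proposition 2(i) give
$$sn\big(\mathbb E\Theta(x^1)-\bar\Theta\big)\le C+Cns^2.$$
With $s=1/(C\sqrt n)$, we find $\mathbb E\Theta(x^1)\le\bar\Theta+CN^{-1/2}$.

For $\Theta=\Psi$ this shows that $\mathbb EV(\xi^1)\le C$. For $\Theta=\Phi$, together with (10), it shows that
$$J^{1,N}(\varphi)\le v_\theta+CN^{-1/2}.\tag{12}$$
By (11) and (12), $\Delta_N(\varphi)\le v_\theta-v+CN^{-1/2}$. Theorem 1 finishes the proof. ∎

*Proof of Main Theorem b).* Take $g$ from Theorem 2, with
$$M=\epsilon+12d+9+2(d+1)K.$$
When everybody uses $\varphi$, we have $x^1=W^1+a$, where $a$ has velocity $\theta+K$ and $V(a)\le V(\xi^1)+dK$. Since $|f_0-g|\le K$, Theorem 2 gives
$$J^{1,N}(\varphi)\ge M-8(d+1)-(d+1)K.$$

Now let player 1 cancel her drift and use $\xi^*$. That is, take $x^1=W^1+\xi^*$ and $\xi^1=\xi^*-\int b^N(t,x^1_t)\,dt$. The other states can be constructed from independent Brownian motions by a Girsanov change of measure that leaves the law of $W^1$ unchanged. This deviation costs at most $4d+(d+1)K$. Therefore $\Delta_N(\varphi)\ge\epsilon+1$. ∎

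*Proof of Main Theorem c).* Take $f_0(t,x,y)=f(t,x)$ from Theorem 3. The players do not interact. So $J^{1,N}(\varphi)\ge v_\theta$, while the infimum over deviations equals $v$. Hence $\Delta_N(\varphi)\ge v_\theta-v\ge\kappa\theta^{-\beta}$. ∎
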